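\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[UKenglish]{babel}
\usepackage{microtype}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\ang}[1]{\left\langle{#1}\right\rangle}
\newcommand{\set}[1]{\left\{{#1}\right\}}
\newcommand{\cost}[1]{\lVert{#1}\rVert}
\newcommand{\es}{\varnothing}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\hier}{\mathcal{H}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\link}{\rightsquigarrow}
\newcommand{\defeat}{\hookrightarrow}
\newcommand{\early}{\mathrm{early}}
\newcommand{\late}{\mathrm{late}}

\begin{document}

\title{How Many Argument Preferences Does\\ Prioritised Default Logic Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
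\noindent Young, Modgil and Rodrigues translate Brewka's prioritised default logic into ASPIC$^+$, and merge all linearisations of a partial default priority into one argument preference. We ask how many preferences are really needed for the stable extensions of this translation to yield, between them, exactly the extensions of a finite normal default theory. A preference may depend on the whole theory, provided that redundant material never strengthens an argument. We answer the question for theories whose $n$ defaults come from any fixed finite hierarchy of sources, each internally unordered or totally ordered. The worst-case number is eventually constant, or $\Theta(n^k)$ for an explicit integer $k$, or $2^{\Theta(n)}$, and we determine which case holds. The constant is exactly the number of minimal interval extensions of the order on sources. The upper bounds come from assigning ordinal costs to arguments. We also show that the representation theorems for the original structure-preference order fail in general, even for total priorities, and characterise the hierarchies for which they hold.
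\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An \textit{argumentation semantics} for a nonmonotonic logic explains each inference by an argument that withstands its counterarguments \cite{Dung:95}. When the logic has priorities, the ASPIC$^+$ framework \cite{MP:13} divides this task in two. The logic determines the arguments and their attacks, while a \textit{preference} between arguments decides which attacks succeed. All information about priority has to pass through this one relation.

In Brewka's \textit{prioritised default logic} (PDL) \cite{Brewka:94}, the priority is a partial order, and each of its linearisations generates an extension. One could use a separate argument preference for each linearisation, but agents would then have to hold a separate debate for each. Young, Modgil and Rodrigues \cite{YMR:16}, extending their work on total priorities \cite{AAMAS:16}, propose to use just one. They re-sort every linearisation so that defaults come after those which establish their antecedents, and intersect the results. This gives their \textit{structure-preference} (SP) \textit{order}.

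This paper asks how far such merging can go. We define the \textit{preference number} of a theory as the least number of argument preferences whose stable extensions together give exactly its PDL extensions. We require only that the preferences be \textit{non-accruing}: an argument does not become stronger by carrying redundant material. This covers the SP preference and the elitist weakest link and last link orderings. It also allows preferences tailored to the theory at hand, unlike the known impossibility results for PDL, which assume Dung's axioms for assigning attack relations to theories \cite{Dung:16,CPTY:23,PYCT:25}.

We determine how the preference number grows when defaults come from a fixed finite \textit{hierarchy} of sources, such as the authorities of a legal system. Sources are partially ordered. Each is \textit{flat} (its defaults are incomparable) or \textit{ranked} (they form a chain), and \textit{links} specify which sources may establish the antecedents of which. A link from $u$ to $v$ is \textit{aligned} if, informally, whatever $v$ can overrule, $u$ can overrule too. For theories with at most $n$ defaults, the worst case is as follows (Theorem \ref{thm:tri}).
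\begin{enumerate}
\item If two ranked sources are incomparable, or a link out of a flat source is not aligned, then $2^{\Theta(n)}$ preferences are needed.
\item Otherwise $\Theta(n^k)$ preferences are needed, for an explicit integer $k\geq0$. Every value of $k$ occurs.
\item When $k=0$, the number for large $n$ is exactly the number of minimal interval extensions of the order on sources.
\end{enumerate}
In particular, one preference suffices throughout a hierarchy iff its priorities are always interval orders and the links out of its flat sources are aligned. The SP preference is correct throughout a hierarchy iff, in addition, the links out of its ranked sources are aligned (Theorem \ref{thm:scope}). The representation theorems of \cite{YMR:16} therefore need extra hypotheses, and we give counterexamples with five and four defaults. None of our proofs relies on those theorems.

Section \ref{sec:background} reviews PDL and its translation. Section \ref{sec:question} makes the question precise. Section \ref{sec:upper} constructs the preferences and proves a representation theorem for them. Section \ref{sec:lower} proves matching lower bounds, together with a bound on the number of arguments that holds for arbitrary defeat relations. Section \ref{sec:SP} returns to the SP order, and Section \ref{sec:conclusions} discusses related and future work.

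\section{Background}\label{sec:background}

\subsection{Notation}\label{sec:notation}

Partial orders are strict, and greater means higher priority. We write $\dn x:=\set{y\mid y<x}$. A finite poset is an \textit{interval order} iff the sets $\dn x$ form a chain under inclusion. Equivalently, it is the precedence relation of a family of intervals; equivalently, there are no $x<y$ and $x'<y'$ with each of $x,y$ incomparable to each of $x',y'$ \cite{Fishburn:70}. An \textit{interval extension} of $\ang{L,<}$ is an interval order on $L$ containing $<$, and $\iota(L)$ is the number of inclusion-minimal ones. Every linearisation contains a minimal interval extension, so $\iota(L)=1$ iff $L$ is an interval order.

Ordinal addition is associative, weakly increasing in its left argument and strictly increasing in its right argument. A finite sum of powers of $\omega$ with exponents below $i$ is less than $\omega^i$. We also use \textit{absorption}: a term of $\omega^{i_1}+\cdots+\omega^{i_l}$ can be deleted if some later term has a larger exponent.

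\subsection{Brewka's Prioritised Default Logic}\label{sec:PDL}

A \textit{theory} is $T=\ang{D,W,<}$, where $W$ is a consistent set of first order sentences, $D$ is a finite set of closed normal defaults, and $<$ is a partial order on $D$. We write $d=\frac{\theta:\phi}{\phi}$ as the rule $\theta\Rightarrow\phi$, with $Ante(d):=\theta$ and $Cons(d):=\phi$.

For $R\subseteq D$, let $Th(R)$ be the deductive closure of $W\cup Cons(R)$. We call $R$ \textit{consistent} iff $Th(R)$ is. We call $R$ \textit{founded} iff it can be listed so that each antecedent follows from $W$ and the earlier consequents. Taking the first member of such a list outside $X$ shows that
\begin{equation}\label{eq:first}
R\text{ founded and }R\not\subseteq X\quad\Longrightarrow\quad(\exists d\in R-X)\ Ante(d)\in Th(X).
\end{equation}
A default $d\notin R$ is \textit{available} at $R$ iff $Ante(d)\in Th(R)$ and $\neg Cons(d)\notin Th(R)$. It is \textit{blocked} at $R$ iff both formulae are in $Th(R)$. A founded consistent set at which nothing is available is \textit{saturated}. A saturated $R$ is determined by $Th(R)$, since it consists of the $d$ with $Ante(d)\in Th(R)$ and $\neg Cons(d)\notin Th(R)$.

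The \textit{run} of a linearisation $<^+$ of $<$ starts from $\es$ and repeatedly adds the $<^+$-greatest available default. It ends in a saturated set, its \textit{outcome}. The set of \textit{extensions} of $T$ is $Ext(T):=\set{Th(R)\mid R\text{ is an outcome}}$. The definition in \cite{Brewka:94,YMR:16} skips defaults whose consequents are already entailed. Adding them does not change $Th(R)$, so the extensions are the same.

\subsection{The ASPIC\texorpdfstring{$^+$}{+} Instantiation}\label{sec:aspic}

We use the arguments and attacks of \cite[Section 3.1]{YMR:16}, with all classically valid inferences as strict rules. Each argument $A$ has a conclusion $Conc(A)$ and a set $Last(A)$ of last defeasible subarguments.
\begin{enumerate}
\item For $\theta\in W$, the argument $[\theta]$ concludes $\theta$, and $Last([\theta]):=\es$.
\item If the conclusions of $A_1,\ldots,A_m$ entail $\phi$, where $m\geq0$, then $A=[A_1,\ldots,A_m\to\phi]$ concludes $\phi$, and $Last(A):=\bigcup_i Last(A_i)$.
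\item If $Conc(C)=Ante(d)$, then $A=[C\Rightarrow_d]$ concludes $Cons(d)$ and has \textit{top rule} $d$, and $Last(A):=\set{A}$.
\end{enumerate}
The set $DR(A)$ of defaults used in $A$ is founded. We put $Args(R):=\set{A\mid DR(A)\subseteq R}$, and extend $DR$ and $Conc$ to sets of arguments. The formula $Conc(A)$ follows from $W$ and $Conc(Last(A))$. Conversely, by compactness, we can \textit{combine} finitely many arguments with axioms in one strict step, to conclude anything that follows from their conclusions and $W$.

An argument \textit{rebuts} $[C\Rightarrow_d]$ iff it concludes the contrary of $Cons(d)$. The contrary of $\neg\psi$ is $\psi$, and that of any other formula is its negation. A \textit{preference} is any binary relation $\prec$ on arguments, read as ``is strictly weaker than''. An argument $A$ \textit{defeats} $B$ iff $A$ rebuts a subargument $B'$ of $B$ with $A\not\prec B'$.

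A set $S$ of arguments is \textit{stable} iff it consists of exactly the arguments that it does not defeat. It is \textit{complete} iff it defeats none of its members and consists of exactly the arguments all of whose defeaters it defeats. Stable sets are complete. We write
\[
St(T,\prec):=\set{Conc(S)\mid S\text{ is stable under }\prec}.
\]
A defeater of a subargument defeats the whole, and a defeater of a combination defeats a component. Hence a complete $S$ is closed under subarguments and combination, and $Conc(S)=Th(DR(S))$.

A \textit{frontier argument} of $R\subseteq D$ is an argument $[C\Rightarrow_r]$ with $C\in Args(R)$ and $r\notin R$. Every argument outside $Args(R)$ has one as a subargument.

\begin{lem}\label{lem:stable}
Let $\prec$ be any preference.
\begin{enumerate}
\item A stable set with consistent conclusions is $Args(R)$ for a saturated $R$.
\item For saturated $R$, the set $Args(R)$ is stable iff every frontier argument $B$ of $R$ is rebutted by some $A\in Args(R)$ with $A\not\prec B$.
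\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $S$ be such a set. Then $R:=DR(S)$ is founded and consistent. No member of $S$ rebuts an argument whose top rule is in $R$ or available at $R$. Hence $S=Args(R)$. If $d$ were available, some argument in $Args(R\cup\set{d})$ would have top rule $d$ and lie in $S$, which contradicts $d\notin R$. (2) As $R$ is consistent, there are no rebuttals within $Args(R)$. So $Args(R)$ is stable iff it defeats all frontier arguments, and it can defeat these only at their top rules.
\end{proof}

\subsection{The Structure-Preference Order}\label{sec:SPdef}

The \textit{SP sequence} of a linearisation repeatedly lists the greatest unlisted default whose antecedent follows from $W$ and the consequents listed so far. There is no consistency test, so by (\ref{eq:first}) it lists every default that occurs in an argument. Put $x<_{SP}y$ iff $y$ precedes $x$ in every SP sequence.\footnote{This is the description in \cite[Corollary 4.3]{YMR:16}. Algorithm 2 of that paper instead chooses any $<$-maximal applicable default at each step. Our proofs and examples hold under either reading.} The preference of \cite{YMR:16} is
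\begin{equation}\label{eq:SP}
A\prec_{SP}B\Leftrightarrow(\exists x\in DR(A)-DR(B))(\forall y\in DR(B)-DR(A))\ x<_{SP}y.
\end{equation}
Theorems 3.14 and 4.11 of \cite{YMR:16} assert that $St(T,\prec_{SP})=Ext(T)$, for total and partial priorities respectively. The first fails as follows, and the second also fails for an independent reason (Example \ref{eg:two}).

\begin{eg}\label{eg:total}
Let $W=\set{\neg(a\wedge b\wedge c)}$, and let $d_1<d_2<d_3<d_4<d_5$ be
\[
\top\Rightarrow a,\qquad\top\Rightarrow b,\qquad\top\Rightarrow q,\qquad\top\Rightarrow\neg q,\qquad a\vee q\Rightarrow c.
\]
The run adds $d_4,d_2,d_1$; call the outcome $R$. The SP sequence is $d_4,d_3,d_5,d_2,d_1$, because the blocked default $d_3$ releases $d_5$. Take a frontier argument $B$ of $R$ with $DR(B)=\set{d_1,d_5}$. Any $A\in Args(R)$ that rebuts it uses both $d_1$ and $d_2$. As $d_2<_{SP}d_5$, we have $A\prec_{SP}B$. By Lemma \ref{lem:stable}, the only extension of $T$ is missing from $St(T,\prec_{SP})$.
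\end{eg}

\section{From One Preference to Several}\label{sec:question}

\subsection{Non-Accruing Preferences}

Define $A\sqsubseteq A'$, read ``$A$ is a \textit{trimming} of $A'$'', by recursion: for each $[C\Rightarrow_d]\in Last(A)$ there is $[C'\Rightarrow_d]\in Last(A')$ with $C\sqsubseteq C'$. This relation is reflexive, ignores strict steps, and implies $DR(A)\subseteq DR(A')$. A preference is \textit{non-accruing} iff
\begin{equation}\label{eq:nonacc}
A\prec B,\quad A\sqsubseteq A',\quad B'\sqsubseteq B\qquad\Longrightarrow\qquad A'\prec B'.
\end{equation}
This is in the spirit of Dung's attack monotonicity \cite{Dung:16}. By (\ref{eq:SP}), $\prec_{SP}$ is non-accruing. So are the strict elitist orderings $(\exists x\in\Gamma(A))(\forall y\in\Gamma(B))\,x<y$, where $\Gamma$ gives all defaults of an argument (weakest link) or its last defaults (last link). Democratic orderings need not be.

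The \textit{preference number} $\pi(T)$ is the least $m$ for which there are non-accruing preferences $\prec_1,\ldots,\prec_m$ with
\[
Ext(T)=St(T,\prec_1)\cup\cdots\cup St(T,\prec_m).
\]
It exists by Corollary \ref{cor:total} below. The preferences need not be transitive, or related in any way to those used for other theories.

A default $e$ \textit{supports} $d$ iff $e$ belongs to an inclusion-minimal consistent $X\subseteq D$ with $Ante(d)\in Th(X)$. An argument is \textit{lean} iff, for each of its subarguments $[C\Rightarrow_d]$, the top rules of the members of $Last(C)$ all support $d$.

\begin{lem}\label{lem:lean}
\begin{enumerate}
\item If $B=[C\Rightarrow_r]$ and $DR(C)$ is consistent, then $B$ has a lean trimming $B_0=[C_0\Rightarrow_r]$. If $B$ is a frontier argument of $R$, so is $B_0$.
\item A set that is stable under a non-accruing preference is closed under trimming.
\end{enumerate}
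\end{lem}
\begin{proof}
(1) Among the top rules of the members of $Last(C)$, choose a minimal set $X$ with $Ante(r)\in Th(X)$. Its members support $r$. For each $e\in X$ take a member of $Last(C)$ with top rule $e$, and by induction replace it with a lean trimming having the same top rule. Combine these into an argument $C_0$ for $Ante(r)$. Then $C_0\sqsubseteq C$, which gives both claims.

(2) Let $B_0\sqsubseteq B$, and let $A$ defeat $B_0$ on the subargument $B_0'$. By induction on the definition of $\sqsubseteq$, there is a subargument $B'$ of $B$ with the same top rule and $B_0'\sqsubseteq B'$. By (\ref{eq:nonacc}), $A\not\prec B'$. So every defeater of $B_0$ defeats $B$.
\end{proof}

\subsection{Hierarchies of Sources}\label{sec:hier}

A \textit{hierarchy} $\hier$ consists of a finite nonempty poset $\ang{L,<}$ of \textit{sources}, each declared \textit{flat} or \textit{ranked}, and an arbitrary binary relation $\link$ on $L$, whose pairs are \textit{links}. An \textit{$\hier$-theory} is a theory with a map $\lambda:D\to L$ such that:
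\begin{enumerate}
\item if $\lambda(d)\neq\lambda(e)$, then $d<e$ iff $\lambda(d)<\lambda(e)$;
\item the defaults from a flat source form an antichain, and those from a ranked source form a chain;
\item if $e$ supports $d$, then $\lambda(e)\link\lambda(d)$.
\end{enumerate}
We call a default flat or ranked according to its source. Conflicts are unrestricted, and every theory is an $\hier$-theory for some $\hier$. Let $\pi_\hier(n)$ be the greatest preference number of an $\hier$-theory with at most $n$ defaults.

A link $u\link v$ is \textit{aligned} iff either $v<u$, or $v$ is flat and $\dn v\subseteq\dn u$. In both cases $\dn v\subseteq\dn u$. The hierarchy is \textit{tame} iff its ranked sources are pairwise comparable and every link out of a flat source is aligned.

\subsection{Phases}\label{sec:phases}

Let $Q$ be an interval extension of $L$, written $<_Q$. List its distinct sets $\dn_Qv$ as $Y_1\supsetneq\cdots\supsetneq Y_p=\es$, and call $1,\ldots,p$ its \textit{phases}. The \textit{start} and \textit{finish} of a source are defined by
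\[
s_Q(u):=\min\set{i\mid u\notin Y_i},\qquad Y_{f_Q(u)}=\dn_Qu.
\]
We drop the subscript when $Q$ is clear. It follows that
\begin{equation}\label{eq:phases}
u<_Qv\Leftrightarrow f(v)<s(u),\qquad\text{and so}\qquad s(u)\leq f(u).
\end{equation}
For each $i<p$, some source finishes at $i$ and some source starts at $i+1$. The \textit{degree} of $\hier$ is
\[
k(\hier):=\max_Q\sum_{z\text{ ranked}}\bigl(f_Q(z)-s_Q(z)\bigr),
\]
where $Q$ ranges over the minimal interval extensions of $L$.

\begin{lem}\label{lem:minimal}
If $Q$ is a minimal interval extension and $\dn v\subseteq\dn u$, then $f(u)\leq f(v)$.
\end{lem}
\begin{proof}
Put $f'(v):=\max\set{i\mid\dn v\subseteq Y_i}\geq f(v)$. The intervals $[s(v),f'(v)]$ define an interval order $Q'$ as in (\ref{eq:phases}), with $\dn_{Q'}v=Y_{f'(v)}$. It lies between $<$ and $Q$, so $Q'=Q$ and $f'=f$. The claim clearly holds for $f'$.
\end{proof}

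Suppose every source has a default. The \textit{hull order} of a linearisation $<^+$ puts $u$ below $v$ iff all defaults from $u$ are $<^+$-below all defaults from $v$. It is an interval extension of $L$, since it compares the intervals that the sources span in $<^+$.

\section{Representing Tame Hierarchies}\label{sec:upper}

\subsection{The Ordinal Cost of an Argument}

A \textit{ranking} is an injection $\rho:D\to\nat$. It defines a total priority in which \textit{smaller} numbers have higher priority, and so it has a run and an outcome. Define the \textit{cost} of an argument by
\[
\cost{[C\Rightarrow_d]}_\rho:=\cost{C}_\rho+\omega^{\rho(d)},\qquad\cost{A}_\rho:=\max_{B\in Last(A)}\cost{B}_\rho,
\]
where $\max\es=0$. Costs are weakly increasing in $\sqsubseteq$ and in $\rho$. By absorption, a default contributes nothing if a weaker default lies between it and the conclusion.

\begin{eg}
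(Example \ref{eg:total} continued) Let $\rho(d_i)=5-i$. The argument $B$ costs $\omega^4+1$. Its rebuttal from $d_1$ and $d_2$ costs $\max\set{\omega^4,\omega^3}=\omega^4$, so the rebuttal is cheaper.
\end{eg}

The next lemma shows that a run derives formulae in order of least cost, much as in Knuth's generalisation of Dijkstra's algorithm \cite{Knuth:77}.

\begin{lem}\label{lem:cost}
A saturated set $R$ is the outcome of a ranking $\rho$ iff every frontier argument $B$ of $R$ is rebutted by some $A\in Args(R)$ with $\cost{A}_\rho\leq\cost{B}_\rho$.
\end{lem}
\begin{proof}
Perform the run using only the defaults in $R$. By (\ref{eq:first}) and consistency it adds all of them, say in the order $a_1,\ldots,a_m$. Put $R_i:=\set{a_1,\ldots,a_i}$ and $t_i:=\omega^{\rho(a_1)}+\cdots+\omega^{\rho(a_i)}$, so that $0=t_0<\cdots<t_m$. For $\theta\in Th(R)$, let $j(\theta)$ be the least $j$ with $\theta\in Th(R_j)$.

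If $j=j(Ante(a_i))$, then $a_i$ was available when each of $a_{j+1},\ldots,a_{i-1}$ was chosen. These therefore have smaller $\rho$-values than $a_i$, and absorption gives
\begin{equation}\label{eq:time}
t_i=t_{j(Ante(a_i))}+\omega^{\rho(a_i)}.
\end{equation}

We claim that the least cost of an argument in $Args(R)$ for $\theta$ is $t_{j(\theta)}$. For the lower bound, we show by simultaneous induction on arguments that those with top rule $a_i$ cost at least $t_i$. For $[C\Rightarrow_{a_i}]$ this follows from the bound for $C$ and (\ref{eq:time}). For an arbitrary $A$, let $i$ be the greatest index of a top rule in $Last(A)$, or $0$ if there is none. Then $Conc(A)\in Th(R_i)$, so $\cost{A}_\rho\geq t_i\geq t_{j(Conc(A))}$. For the upper bound, induction on $i$ and (\ref{eq:time}) give an argument of cost $t_i$ with top rule $a_i$. Combining those with $i\leq j(\theta)$ gives an argument for $\theta$ of cost $t_{j(\theta)}$.

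The top rules of the frontier arguments are the defaults blocked at $R$. Let $r$ be one of them, and put $j:=j(Ante(r))$ and $l:=j(\neg Cons(r))$. By the claim, the stated condition holds for all frontier arguments with top rule $r$ iff
\[
t_l\leq t_j+\omega^{\rho(r)}.
\]
This is equivalent to $\rho(a_i)<\rho(r)$ for all $j<i\leq l$. Indeed, both statements are true if $l\leq j$, and otherwise we can cancel $t_j$ on the left. Now $j<i\leq l$ says exactly that $r$ is available at $R_{i-1}$. Any default outside $R$ that is available at some $R_{i-1}$ is blocked at $R$. So the stated condition holds iff no default outside $R$ is ever chosen in place of an $a_i$, that is, iff $R$ is the outcome.
\end{proof}

\subsection{Timetables and their Preferences}

Let $\hier$ be tame and let $T$ be an $\hier$-theory with $n$ defaults. Its ranked defaults form a chain. A \textit{timetable} $\tau=(Q,\varphi)$ consists of a minimal interval extension $Q$ of $L$ and a phase $\varphi(d)\in[s(\lambda(d)),f(\lambda(d))]$ for each ranked default $d$, such that $d<e$ implies $\varphi(e)\leq\varphi(d)$. On a ranked source $z$, the map $\varphi$ is determined by $f(z)-s(z)$ cut points. Hence there are at most
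\begin{equation}\label{eq:count}
\iota(L)\,(n+1)^{k(\hier)}
\end{equation}
timetables.

Given $\tau$, allot to each phase in turn three consecutive blocks of $(n+1)^2$ natural numbers, called its \textit{opening}, \textit{middle} and \textit{closing}. Fix two rankings $\early\leq\late$ as follows, never using the same number for different defaults.
\begin{itemize}
\item For flat $d$, put $\early(d)$ in the opening of phase $s(\lambda(d))$, and $\late(d)$ in the closing of phase $f(\lambda(d))$.
\item For ranked $d$, put $\early(d)=\late(d)$ in the middle of phase $\varphi(d)$. Within each middle, place these defaults in decreasing priority, leaving at least $n$ unused numbers before, between and after them.
\end{itemize}
By (\ref{eq:phases}) and the definition of a timetable,
\begin{equation}\label{eq:respects}
d<e\quad\Longrightarrow\quad\late(e)<\early(d).
\end{equation}

An attacker is charged its early cost, whereas the last step of its target is charged late:
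\[
\cost{B}^*:=\max_{[C\Rightarrow_r]\in Last(B)}\bigl(\cost{C}_\early+\omega^{\late(r)}\bigr),\qquad A\prec_\tau B\Leftrightarrow\cost{B}^*<\cost{A}_\early.
\]
Both costs are weakly increasing in $\sqsubseteq$, so $\prec_\tau$ is non-accruing. As $\cost{B}_\early\leq\cost{B}^*$, it is a strict partial order. Comparing two arguments requires only their tree structure and the two rankings, and no theorem proving.

The rationality postulates of \cite{CA:07} hold for these preferences.

\begin{lem}\label{lem:rational}
Every complete set $S$ under $\prec_\tau$ is closed under subarguments, and $Conc(S)$ is deductively closed and consistent.
\end{lem}
\begin{proof}
By Section \ref{sec:aspic}, only consistency remains. Suppose $DR(S)$ is inconsistent, and hence nonempty. For each of its defaults choose a member of $S$ with that top rule, and let $B$ have the greatest early cost among these. The others combine into some $A\in S$ that rebuts $B$. Since $\cost{A}_\early\leq\cost{B}_\early\leq\cost{B}^*$, this is a defeat within $S$, a contradiction.
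\end{proof}

\subsection{The Representation Theorem}

\begin{thm}\label{thm:rep}
(The Representation Theorem) If $\hier$ is tame and $T$ is an $\hier$-theory, then $Ext(T)=\bigcup_\tau St(T,\prec_\tau)$, where $\tau$ ranges over the timetables of $T$.
\end{thm}
\begin{proof}
($\supseteq$) By Lemmata \ref{lem:stable} and \ref{lem:rational}, a stable set under $\prec_\tau$ is $Args(R)$ for a saturated $R$. Let $\rho$ agree with $\early$ on $R$ and with $\late$ elsewhere. By (\ref{eq:respects}), $\rho$ defines a linearisation of $<$. We have $\cost{A}_\rho=\cost{A}_\early$ on $Args(R)$, and $\cost{B}_\rho=\cost{B}^*$ on frontier arguments. By Lemmata \ref{lem:stable} and \ref{lem:cost}, $R$ is the outcome of $\rho$.

($\subseteq$) Let $R$ be the outcome of $<^+$. We first find a timetable. Give each empty source a temporary element, and extend $<^+$ to a linearisation of the enlarged poset. Let $Q$ be a minimal interval extension contained in its hull order, and discard the temporary elements. For every $d\in D$ put
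\[
\varphi(d):=\max\set{s(\lambda(e))\mid e=d\text{ or }d<^+e}.
\]
If $s(\lambda(e))>f(\lambda(d))$, then $\lambda(e)<_Q\lambda(d)$ and so $e<^+d$. Therefore $s(\lambda(d))\leq\varphi(d)\leq f(\lambda(d))$. Also, $\varphi$ weakly increases as we descend $<^+$. So $Q$ and the restriction of $\varphi$ to the ranked defaults form a timetable $\tau$.

Using the unused numbers, choose a ranking $\rho$ that defines $<^+$, agrees with $\early$ on ranked defaults, and puts each flat $d$ in the middle of phase $\varphi(d)$. Then $\early\leq\rho\leq\late$. We claim that
\begin{equation}\label{eq:absorb}
\cost{B_0}_\rho\leq\cost{B_0}^*\quad\text{for every lean }B_0=[C_0\Rightarrow_r].
\end{equation}
Unfolding the definition, $\cost{B_0}_\rho$ is the maximum of $\omega^{\rho(d_1)}+\cdots+\omega^{\rho(d_l)}$ over the sequences $d_1,\ldots,d_l=r$ of defaults met along the branches of $B_0$. As $B_0$ is lean, each $d_i$ supports $d_{i+1}$. Since $\rho(r)\leq\late(r)$, it suffices to prove for each branch that
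\begin{equation}\label{eq:branch}
\sum_{i<l}\omega^{\rho(d_i)}+\omega^{\late(r)}=\sum_{i<l}\omega^{\early(d_i)}+\omega^{\late(r)}.
\end{equation}

The two sides differ only at flat $d_i$ with $i<l$. For such an $i$, let $j>i$ be least such that $d_j$ is ranked or $j=l$. On both sides, the exponent for $d_j$ is $\late(d_j)$. The defaults $d_i,\ldots,d_{j-1}$ are flat, so the links leaving their sources are aligned. By Lemma \ref{lem:minimal},
\[
\varphi(d_i)\leq f(\lambda(d_i))\leq\cdots\leq f(\lambda(d_{j-1}))\leq f(\lambda(d_j)).
\]
If $d_j$ is flat, then $\late(d_j)$ is in the closing of phase $f(\lambda(d_j))$. If $d_j$ is ranked, alignment gives $\lambda(d_j)<\lambda(d_{j-1})$, so $\late(d_j)$ is in a phase after $f(\lambda(d_{j-1}))$. In either case $\early(d_i)\leq\rho(d_i)<\late(d_j)$. The term for $d_i$ is thus absorbed on both sides, which proves (\ref{eq:branch}) and (\ref{eq:absorb}).

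Now let $B$ be a frontier argument of $R$, and let $B_0$ be a lean trimming as in Lemma \ref{lem:lean}. By Lemma \ref{lem:cost}, some $A\in Args(R)$ rebuts $B_0$, and hence $B$, with
\[
\cost{A}_\early\leq\cost{A}_\rho\leq\cost{B_0}_\rho\leq\cost{B_0}^*\leq\cost{B}^*.
\]
So $A\not\prec_\tau B$, and $Args(R)$ is stable by Lemma \ref{lem:stable}.
\end{proof}

\begin{cor}\label{cor:total}
A totally ordered theory has preference number $1$. Every theory $T$ with $n$ defaults has $\pi(T)\leq|Ext(T)|\leq2^n$.
\end{cor}
\begin{proof}
Totally ordered theories belong to the hierarchy with one ranked source $z$ and the link $z\link z$. This is tame and gives one timetable. In general, use one linearisation for each extension.
\end{proof}

\section{On the Number of Preferences Required}\label{sec:lower}

We now construct many extensions of which no two can share a preference. This is the fooling set method of communication complexity \cite{KN:97}.

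\subsection{Theories Defined by Graphs}

A \textit{graph theory} has a simple graph on $D$ and a separate atom $p_d$ for each $d\in D$. A default may have one \textit{parent}, which itself has none. The default $d$ is $p_e\Rightarrow p_d$ if it has parent $e$, and $\top\Rightarrow p_d$ otherwise. The facts are $\neg(p_d\wedge p_e)$ for adjacent $d,e$.

A set $X\subseteq D$ is consistent iff it is independent in the graph. In that case, $p_d\in Th(X)$ iff $d\in X$, and $\neg p_d\in Th(X)$ iff $d$ has a neighbour in $X$. In particular, only the parent of $d$ can support $d$.

\begin{lem}\label{lem:beats}
For every non-accruing preference on a graph theory, there is a relation ``$e$ beats $d$'' between neighbours with the following property. For saturated $R$, the set $Args(R)$ is stable iff every default blocked at $R$ is beaten by a member of $R$.
\end{lem}
\begin{proof}
Let $B_d:=[B_e\Rightarrow_d]$ if $d$ has parent $e$, and $B_d:=[[\to\top]\Rightarrow_d]$ otherwise. If $B=[C\Rightarrow_d]$ and $DR(C)$ is consistent, then any parent of $d$ is a top rule in $Last(C)$, so $B_d\sqsubseteq B$. For neighbours $e,d$, let $A_{ed}$ combine $B_e$ with a fact to conclude $\neg p_d$. Say that $e$ \textit{beats} $d$ iff $A_{ed}\not\prec B_d$.

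Suppose $Args(R)$ is stable and $d$ is blocked. Some $A\in Args(R)$ rebuts the frontier argument $B_d$ with $A\not\prec B_d$. A neighbour $e\in R$ of $d$ must be a top rule in $Last(A)$, so $A_{ed}\sqsubseteq A$. By (\ref{eq:nonacc}), $e$ beats $d$. Conversely, let $B$ be a frontier argument whose top rule $d$ is beaten by $e\in R$. Then $A_{ed}\in Args(R)$ rebuts $B$, and $A_{ed}\not\prec B$ because $B_d\sqsubseteq B$. Now apply Lemma \ref{lem:stable}.
\end{proof}

\subsection{Lower Bounds from the Priority Alone}

A \textit{matching theory} is a graph theory without parents in which each default has exactly one neighbour, its \textit{partner}. It needs no links. Its saturated sets choose one default from each pair, and the outcome of a linearisation chooses the greater.

By Lemma \ref{lem:beats}, if $R,R'$ are saturated and both $Args(R)$ and $Args(R')$ are stable, then so is $Args(R'')$ for every saturated $R''\subseteq R\cup R'$. Call two outcomes \textit{incompatible} iff some saturated subset of their union is not an outcome. Then $\pi(T)$ is at least the size of any family of pairwise incompatible outcomes. Below, we describe linearisations by listing defaults from greatest to least.

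\begin{lem}\label{lem:iota}
Every hierarchy satisfies $\pi_\hier(2|L|^2)\geq\iota(L)$.
\end{lem}
\begin{proof}
For each $(u,v)\in L^2$ take partners $x_{uv}$ from source $u$ and $y_{uv}$ from source $v$. Order each ranked source with its $x$-defaults above its $y$-defaults. Observe that
\begin{equation}\label{eq:hull}
\text{if $u$ is below $v$ in the hull order of $<^+$, its outcome contains $y_{uv}$.}
\end{equation}
For a minimal interval extension $Q$, list the defaults phase by phase. Put $x_{uv}$ in the opening of phase $s(u)$ and $y_{uv}$ in the closing of phase $f(v)$, respecting the order within each ranked source. By (\ref{eq:phases}) this is a linearisation, and its outcome $R_Q$ contains $y_{uv}$ iff $u<_Qv$.

Let $Q\neq Q'$. The saturated set that contains $y_{uv}$ iff $(u,v)\in Q\cap Q'$ is a subset of $R_Q\cup R_{Q'}$. If it were an outcome, (\ref{eq:hull}) would give an interval extension inside $Q\cap Q'$, contradicting minimality. So the $R_Q$ are pairwise incompatible.
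\end{proof}

A \textit{probe} consists of two defaults $g>h$ from a ranked source, with partners $g'$ and $h'$. If $g'$ and $h$ are both in the outcome of $<^+$, then $h'<^+h<^+g<^+g'$. Hence
\begin{equation}\label{eq:probe}
\text{if $g'<^+h'$, the outcome does not contain both $g'$ and $h$.}
\end{equation}

\begin{lem}\label{lem:poly}
If $\hier$ is tame of degree $k$, then $\pi_\hier(2|L|^2+4km)\geq(m+1)^k$ for all $m$.
\end{lem}
\begin{proof}
Fix $Q$ attaining the degree. There are $k$ pairs $(z,i)$ with $z$ ranked and $s(z)\leq i<f(z)$. For each, choose sources $v,w$ with $f(v)=i$ and $s(w)=i+1$, so that $w<_Qv$. Both differ from $z$ and share a phase with it. They are therefore incomparable with $z$, and so flat.

Extend the theory of Lemma \ref{lem:iota} by $m$ probes for each $(z,i)$. Their defaults $g_1>h_1>\cdots>g_m>h_m$ come from $z$, each $g_j'$ from $w$, and each $h_j'$ from $v$. Within $z$, these chains lie between the $x$-defaults and the $y$-defaults, those with smaller $i$ being higher.

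Choose $t\in\set{0,\ldots,m}$ independently for each $(z,i)$, and extend the list for $Q$ as follows. Put every $h_j'$ in the closing of phase $i$ and every $g_j'$ in the opening of phase $i+1$. Put $g_j,h_j$ in the middle of phase $i$ if $j\leq t$, and of phase $i+1$ otherwise, respecting the order of $z$. This is a linearisation. Its outcome contains $R_Q$, both $g_j,h_j$ for $j\leq t$, and both $g_j',h_j'$ for $j>t$.

Any two of these $(m+1)^k$ outcomes differ on a probe. Their union thus has a saturated subset containing $R_Q$ and the defaults $g',h$ of that probe. Suppose this is the outcome of $<^+$. By (\ref{eq:hull}) the hull order is contained in $Q$, and by minimality it equals $Q$. As $w<_Qv$ we get $g'<^+h'$, contradicting (\ref{eq:probe}).
\end{proof}

\begin{lem}\label{lem:tworanked}
If two ranked sources are incomparable, then $\pi_\hier(4m)\geq2^m$ for all $m$.
\end{lem}
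\begin{proof}
Take $m$ probes, with $g_1>h_1>\cdots>g_m>h_m$ from one source and $h_1'>g_1'>\cdots>h_m'>g_m'$ from the other. List the probes in turn, each as $g_j,h_j,h_j',g_j'$ or as $h_j',g_j',g_j,h_j$. The $2^m$ outcomes are pairwise incompatible by (\ref{eq:probe}).
\end{proof}

\subsection{Links that are not Aligned}

One link out of a flat source that is not aligned lets PDL test the parity of a sequence of choices.

\begin{lem}\label{lem:parity}
Let $u$ be flat, let $u\link v$ not be aligned, and let $m\geq1$. There is an $\hier$-theory $T_m$ with $8m+5$ defaults and saturated sets
\[
R_\alpha=F\cup\set{c_{i,\alpha_i}\mid1\leq i\leq m}\qquad(\alpha\in\set{0,1}^m),
\]
where the $c_{i,\beta}$ are distinct defaults outside a fixed set $F$, such that $R_\alpha$ is an outcome iff $\sum_i\alpha_i$ is even. Moreover, $\pi(T_m)\geq2^{m-1}$.
\end{lem}
\begin{proof}
We choose a source $w$. In Case I, $u<v$, and we put $w:=u$. In Case II, $u\not<v$. Then $u$ and $v$ are distinct and incomparable, since the link is not aligned. Put $w:=v$ if $v$ is ranked, and otherwise choose $w\in\dn v-\dn u$. Either way, $w$ is also distinct from and incomparable with $u$.

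Consider the digraph with nodes $(i,\epsilon)$ for $0\leq i\leq m$ and $\epsilon\in\set{0,1}$; call $i$ the \textit{level}. For $1\leq i\leq m$ and $\beta\in\set{0,1}$, it has an arc labelled $(i,\beta)$ from $(i-1,\epsilon)$ to $(i,(\epsilon+\beta)\bmod2)$. Given $\alpha$, this arc is \textit{live} iff $\alpha_i=\beta$. There is a live path from $\sigma:=(0,0)$ to $\zeta:=(m,1)$ iff $\sum_i\alpha_i$ is odd.

Let $T_m$ be the following graph theory. Source $u$ has adjacent defaults $c_{i,0},c_{i,1}$ for each $i$, and a default $a_x$ for each node $x$. Source $w$ has a default $b$. None of these has a parent. Source $v$ has the following \textit{guards}:
\begin{itemize}
\item for each arc from $x$ to $y$ labelled $(i,\beta)$, a guard with parent $a_x$, adjacent to $a_y$ and $c_{i,1-\beta}$;
\item a guard $g_\zeta$ with parent $a_\zeta$, adjacent to $b$;
\item a guard $g_\sigma$ adjacent to $a_\sigma$, with parent $b$ in Case I and no parent in Case II.
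\end{itemize}
If $v$ is ranked, order the guards arbitrarily, with $b$ below them if $w=v$. Thus all guards are above $b$. This is an $\hier$-theory with $8m+5$ defaults. Let $F$ consist of $b$ and all $a_x$. Each $R_\alpha$ is saturated, and blocks every default outside it.

\textbf{If $R_\alpha$ is an outcome, the sum is even.} Let $Z$ be the set of nodes $x$ such that the run adds $a_x$ before $b$. No guard is available when $b$ is chosen. For the guards of live arcs, this shows that $Z$ is closed under live arcs. For $g_\zeta$, it shows that $\zeta\notin Z$. In Case II, $g_\sigma$ likewise shows that $\sigma\in Z$. In Case I we also have $\sigma\in Z$: otherwise $g_\sigma$ would be available when $a_\sigma$ is chosen, although $a_\sigma<g_\sigma$. So there is no live path from $\sigma$ to $\zeta$.

\textbf{If the sum is even, $R_\alpha$ is an outcome.} Let $Z$ be the set of nodes reachable from $\sigma$ by live arcs, so $\zeta\notin Z$. List, in this order, the $c_{i,\alpha_i}$, the $a_x$ with $x\in Z$ by decreasing level, $b$, the other $a_x$ by decreasing level, and the $c_{i,1-\alpha_i}$. Insert the guards, respecting their priority, at the front in Case I and just before $b$ in Case II. This is a linearisation.

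Every guard with a parent has a neighbour in $R_\alpha$ listed before that parent. This neighbour is $a_y$ for a live arc, $c_{i,\alpha_i}$ for any other arc, $b$ for $g_\zeta$, and $a_\sigma$ for $g_\sigma$ in Case I. So no such guard is available at an initial segment of $R_\alpha$. In Case II, $g_\sigma$ is listed after its neighbour $a_\sigma$. By induction, the run adds exactly the members of $R_\alpha$, in the order listed.

\textbf{The lower bound.} Fix a non-accruing preference. By Lemma \ref{lem:beats}, stability of $Args(R_\alpha)$ is a conjunction of conditions, one for each guard and one for each pair $c_{i,0},c_{i,1}$. Each depends on at most one coordinate of $\alpha$. If two different vectors satisfy them all, then so does a vector obtained by changing one coordinate of the first to agree with the second. This changes the parity. So a preference that yields only extensions of $T_m$ yields at most one of the $2^{m-1}$ extensions $Th(R_\alpha)$.
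\end{proof}

\subsection{The Trichotomy Theorem}

\begin{thm}\label{thm:tri}
(The Trichotomy Theorem) Let $\hier$ be a hierarchy with source poset $L$ and degree $k$.
\begin{enumerate}
\item If $\hier$ is tame and $k=0$, then $\pi_\hier(n)=\iota(L)$ for all $n\geq2|L|^2$.
\item If $\hier$ is tame and $k>0$, then $\pi_\hier(n)=\Theta(n^k)$.
\item If $\hier$ is not tame, then $\pi_\hier(n)=2^{\Theta(n)}$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:rep} with (\ref{eq:count}), and from Corollary \ref{cor:total}. As $\pi_\hier$ is nondecreasing, the lower bounds follow from Lemma \ref{lem:iota} in the first case, Lemma \ref{lem:poly} in the second, and Lemmata \ref{lem:tworanked} and \ref{lem:parity} in the third.
\end{proof}

\begin{eg}
Suppose $j$ mutually incomparable authorities each have a higher and a lower flat source, with no links. Minimal interval extensions correspond bijectively to maximal chains in the lattice of maximal antichains (see \cite{FGM:99}). Here that lattice is Boolean of rank $j$, so the worst case needs exactly $j!$ preferences. One ranked source incomparable with a chain of $k+1$ flat sources, again with no links, needs $\Theta(n^k)$. Two flat sources $u<v$ need one preference if the only link is $v\link u$, and exponentially many if $u\link v$.
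\end{eg}

Call $\hier$ an \textit{interval hierarchy} iff the priority of every $\hier$-theory is an interval order. Two comparable defaults come either from two comparable sources or from one ranked source. Applying this to both pairs in the forbidden configuration of Section \ref{sec:notation} shows that $\hier$ is an interval hierarchy iff:
\begin{itemize}
\item[(a)] $L$ is an interval order;
\item[(b)] the ranked sources are pairwise comparable;
\item[(c)] no ranked source is incomparable with both members of a pair $w<v$.
\end{itemize}

\begin{cor}\label{cor:one}
Every $\hier$-theory has preference number $1$ iff $\hier$ is an interval hierarchy and every link out of a flat source is aligned.
\end{cor}
\begin{proof}
By Theorem \ref{thm:tri}, the first condition holds iff $\hier$ is tame, $\iota(L)=1$ and $k(\hier)=0$. We have $\iota(L)=1$ iff (a) holds. Given (a), a source spans two phases iff it is incomparable with both members of some pair $w<v$, by (\ref{eq:phases}) and the remark following it. So $k(\hier)=0$ iff (c) holds.
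\end{proof}

\subsection{On Lifting the Assumption of Non-Accrual}

In the setting of Lemma \ref{lem:parity}, even arbitrary defeat relations admit no small representation. We use H{\aa}stad's theorem that depth $4$ circuits for the parity of $m$ bits, with unbounded fan-in AND and OR gates over literals, have $2^{\Omega(m^{1/3})}$ gates \cite{Hastad:86}.

\begin{thm}\label{thm:size}
Let $\mathcal{B}_1,\ldots,\mathcal{B}_l$ be finite nonempty sets of arguments of the theory $T_m$ of Lemma \ref{lem:parity}, and let $\defeat_i$ be any binary relation on $\mathcal{B}_i$. Suppose that a saturated $R$ is an outcome iff, for some $i$, the set $\mathcal{B}_i\cap Args(R)$ is stable in $\ang{\mathcal{B}_i,\defeat_i}$. Then $N:=\sum_i|\mathcal{B}_i|\geq2^{\Omega(m^{1/3})}$.
\end{thm}
\begin{proof}
The condition $B\in Args(R_\alpha)$ is a constant or a conjunction of literals in $\alpha$; call it $t_B$. By Lemma \ref{lem:parity}, $\alpha$ has even parity iff
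\[
\bigvee_i\Bigl[\bigwedge_{A\defeat_iB}(\neg t_A\vee\neg t_B)\ \wedge\bigwedge_{B\in\mathcal{B}_i}\Bigl(t_B\vee\bigvee_{A\defeat_iB}t_A\Bigr)\Bigr].
\]
This is a circuit of depth at most $4$ with $O(N^2)$ gates.
\end{proof}

\section{The Scope of the Structure-Preference Order}\label{sec:SP}

Corollary \ref{cor:one} says when some single preference works. We now determine when $\prec_{SP}$ does.

\subsection{Aligned Theories}

Call a theory \textit{aligned} iff $\dn d\subseteq\dn e$ whenever $e$ supports $d$. In an aligned theory,
\begin{equation}\label{eq:aligned}
\text{if $B_0$ is lean with top rule $r$ and $x<r$, then $x<y$ for all $y\in DR(B_0)$.}
\end{equation}
Call a saturated set $R$ \textit{Pareto} iff for each $r$ blocked at $R$ there is a founded $G_r\subseteq R$ with $G_r\cap\dn r=\es$ and $\neg Cons(r)\in Th(G_r)$. This adapts the Pareto-optimal repairs of \cite{SCM:12} to defaults with antecedents.

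\begin{lem}\label{lem:SPfacts}
Let $G$ be founded, and let $r\notin G$ occur in some argument.
\begin{enumerate}
\item If no $x\in G$ has $x<r$, then no $x\in G$ has $x<_{SP}r$.
\item If $r<y$ for all $y\in G$, then $r<_{SP}y$ for all $y\in G$.
\end{enumerate}
\end{lem}
\begin{proof}
If a linearisation puts all of $G$ above $r$, then by (\ref{eq:first}) its SP sequence lists all of $G$ before $r$. In (2) every linearisation does so. In (1), take one that puts the upward closure of $G$ on top.
\end{proof}

\begin{lem}\label{lem:SPpareto}
In an aligned theory, the stable sets under $\prec_{SP}$ are exactly the sets $Args(R)$ with $R$ Pareto.
\end{lem}
\begin{proof}
Let $R$ be Pareto, and let $B$ be a frontier argument with top rule $r$. Some $A\in Args(G_r)$ rebuts $B$. As $r\in DR(B)-DR(A)$, Lemma \ref{lem:SPfacts}(1) gives $A\not\prec_{SP}B$. So $Args(R)$ is stable.

Conversely, let $S$ be stable. To show that $DR(S)$ is consistent, we build founded consistent sets $G_j=\set{a_1,\ldots,a_j}\subseteq DR(S)$, starting from $G_0=\es$. If $G_{j-1}\neq DR(S)$, then $S$ contains frontier arguments of $G_{j-1}$. Choose one, $B_j$, whose top rule $a_j$ is $<$-maximal among theirs.

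Suppose $a_i<a_j$ for some $i<j$. By Lemma \ref{lem:lean}, $S$ contains a lean argument with top rule $a_j$, and by (\ref{eq:aligned}) all its defaults are above $a_i$. One of its subarguments is a frontier argument of $G_{i-1}$, contradicting the choice of $B_i$. So no member of $G_{j-1}$ is below $a_j$. If $G_j$ were inconsistent, $B_1,\ldots,B_{j-1}$ would combine into some $A\in S\cap Args(G_{j-1})$ rebutting $B_j$. By Lemma \ref{lem:SPfacts}(1) this would be a defeat within $S$. Hence the construction continues until $G_j=DR(S)$.

By Lemma \ref{lem:stable}, $S=Args(R)$ with $R$ saturated. Let $r$ be blocked at $R$. Take a lean frontier argument $B_0$ with top rule $r$, and let $A\in S$ rebut it with $A\not\prec_{SP}B_0$. If some $x\in DR(A)$ had $x<r$, then (\ref{eq:aligned}) would give $x\notin DR(B_0)$, and Lemma \ref{lem:SPfacts}(2) would give $A\prec_{SP}B_0$. So we can take $G_r:=DR(A)$.
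\end{proof}

\begin{eg}\label{eg:two}
Let $W=\es$ and take four defaults, whose only priorities are
\[
(\top\Rightarrow\neg q)<(\top\Rightarrow p)\qquad\text{and}\qquad(\top\Rightarrow\neg p)<(\top\Rightarrow q).
\]
This theory is aligned, and the two lower defaults form a Pareto set. So some stable set under $\prec_{SP}$ concludes $\neg p\wedge\neg q$. However, every run begins by concluding $p$ or $q$.
\end{eg}

The second half of the next proof uses an argument familiar from the dimension theory of interval orders \cite{Rabinovitch:78}.

\begin{lem}\label{lem:interval}
In an aligned theory whose priority is an interval order, the outcomes are exactly the Pareto sets.
\end{lem}
\begin{proof}
($\Rightarrow$) Let $r$ be blocked at the outcome $R$. If no member of $R$ is below $r$, take $G_r:=R$. Otherwise let $x$ be the first such member in the run, and let $G_r$ consist of the defaults added before it. Suppose $\neg Cons(r)\notin Th(G_r)$. Take a lean frontier argument $B_0$ of $R$ with top rule $r$. By (\ref{eq:first}), some $y\in DR(B_0)-G_r$ has its antecedent in $Th(G_r)$. As $y\in R$ or $y=r$, it is available at $G_r$. But $x<y$ by (\ref{eq:aligned}), so the run would not have chosen $x$.

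($\Leftarrow$) Let $R$ be Pareto. Add to $<$ all pairs $(r,g)$ with $r$ blocked and $g\in G_r$. A cycle would pass through added pairs $(r_1,g_1),\ldots,(r_l,g_l)$ with $g_i<r_{i+1}$, indices modulo $l$. Then $g_i\in\dn r_{i+1}-\dn r_i$. In an interval order this forces $\dn r_i\subsetneq\dn r_{i+1}$ for every $i$, which is impossible. So some linearisation puts each $G_r$ above $r$.

Suppose its run first leaves $R$ by adding $r$ to some $X\subseteq R$. Then $r$ is blocked at $R$ and $G_r\not\subseteq X$. By (\ref{eq:first}) a member of $G_r$ is available at $X$, and it is above $r$ in the linearisation, a contradiction. So the run stays within $R$, and by (\ref{eq:first}) it ends at $R$.
\end{proof}

\subsection{The Scope Theorem}

\begin{thm}\label{thm:scope}
(The Scope Theorem) Let $\hier$ be a hierarchy. Then $St(T,\prec_{SP})=Ext(T)$ for every $\hier$-theory $T$ iff $\hier$ is an interval hierarchy and all its links are aligned.
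\end{thm}
\begin{proof}
($\Leftarrow$) Let $e$ support $d$. Either $\lambda(d)<\lambda(e)$, or $\lambda(d)$ is flat and $\dn\lambda(d)\subseteq\dn\lambda(e)$. In both cases $\dn d\subseteq\dn e$. So $T$ is aligned, and Lemmata \ref{lem:SPpareto} and \ref{lem:interval} apply.

($\Rightarrow$) As $\prec_{SP}$ is non-accruing, Corollary \ref{cor:one} shows that $\hier$ is an interval hierarchy in which links out of flat sources are aligned. Suppose $u$ is ranked and $u\link v$ is not aligned, so $v\not<u$. If $v$ were distinct from and incomparable with $u$, then $v$ would be flat by (b), and $\dn v\subseteq\dn u$ by (c). The link would then be aligned. Hence $u=v$ or $u<v$. In Example \ref{eg:total}, the only supports are those of $d_5$ by $d_1$ and $d_3$. Taking $d_1,\ldots,d_4$ from $u$ and $d_5$ from $v$ makes it an $\hier$-theory for which the equality fails.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

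We have determined, for every finite hierarchy, the growth of the number of non-accruing preferences needed to represent PDL under stable semantics (Theorem \ref{thm:tri}). In a tame hierarchy, agents need only agree on a timetable, and argumentation resolves the remaining choices (Theorem \ref{thm:rep}). In any other hierarchy, exponentially many preferences can be needed. The SP order achieves the intended merging into one preference on exactly the hierarchies of Theorem \ref{thm:scope}.

\subsection{Related Work}

The translation, the SP order and the aim of merging linearisations are due to Young, Modgil and Rodrigues \cite{AAMAS:16,YMR:16}. Liao et al.\ \cite{LOTV:19} represent the greedy procedure by a weakest link ordering, for totally ordered norms whose antecedents and consequents are literals. Pardo and Stra{\ss}er \cite{PS:22} address problems in earlier translations, and treat modular orders and non-normal defaults. Our lower bounds concern the arguments of \cite{YMR:16}, and do not exclude translations that add new rules or assumptions.

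The closest negative results are those of Chen, Pardo, van der Torre and Yu \cite{CPTY:23,PYCT:25}. They work with modular orders, and prove impossibility theorems for PDL under the axioms of \cite{Dung:16}, which include context independence. We do not assume context independence. We also allow arbitrary orders on sources, and give matching upper and lower bounds on the number of preferences.

Without antecedents, Modgil and Prakken \cite{MP:13} represent preferred subtheories of stratified bases by one preference. Bienvenu and Bourgaux \cite{BB:20} show that the stable extensions of their frameworks are the Pareto-optimal repairs of \cite{SCM:12}; Lemma \ref{lem:SPpareto} is the analogue for aligned theories. They observe that completion-optimal repairs, the analogue of outcomes, lack an argumentative counterpart. The two kinds of repair were known to coincide for priorities given by numerical scores (see \cite[Section 4.4]{BB:20}). Lemma \ref{lem:interval} extends this coincidence to interval orders, and Lemma \ref{lem:iota} shows that no other order on sources admits a single non-accruing preference in general.

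Families of preferences over fixed arguments also appear as the audiences of value-based argumentation \cite{BenchCapon:03} and in preference-incomplete ASPIC$^+$ \cite{Yuste:26}. There the family is given, whereas we minimise its size.

\subsection{Future Work}

We have not determined the base of the exponential in Theorem \ref{thm:tri}, or the leading coefficient in the polynomial case. Theorem \ref{thm:size} also leaves open how the number of preferences trades off against the amount of accrual allowed. Finally, the preference number makes sense for other prioritised default logics over the same arguments, and could be used to compare them.

\begin{thebibliography}{99}

\bibitem{BenchCapon:03} T.~J.~M. Bench-Capon. Persuasion in practical argument using value-based argumentation frameworks. \textit{Journal of Logic and Computation}, 13(3):429--448, 2003.

\bibitem{BB:20} M.~Bienvenu and C.~Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. In \textit{Proc.\ KR}, 2020. arXiv:2003.05746.

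\bibitem{Brewka:94} G.~Brewka. Adding priorities and specificity to default logic. In \textit{Proc.\ JELIA}, pages 247--260, 1994.

\bibitem{CA:07} M.~Caminada and L.~Amgoud. On the evaluation of argumentation formalisms. \textit{Artificial Intelligence}, 171:286--310, 2007.

\bibitem{CPTY:23} C.~Chen, P.~Pardo, L.~van der Torre, and L.~Yu. Weakest link in formal argumentation: Lookahead and principle-based analysis. In \textit{Proc.\ CLAR}, 2023.

\bibitem{Dung:95} P.~M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \textit{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{Dung:16} P.~M. Dung. An axiomatic analysis of structured argumentation with priorities. \textit{Artificial Intelligence}, 231:107--150, 2016.

\bibitem{FGM:99} S.~Felsner, J.~Gustedt, and M.~Morvan. Interval reductions and extensions of orders: Bijections to chains in lattices. \textit{Order}, 15, 1998/99.

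\bibitem{Fishburn:70} P.~C. Fishburn. Intransitive indifference with unequal indifference intervals. \textit{Journal of Mathematical Psychology}, 7:144--149, 1970.

\bibitem{Hastad:86} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \textit{Proc.\ STOC}, pages 6--20, 1986.

\bibitem{Knuth:77} D.~E. Knuth. A generalization of Dijkstra's algorithm. \textit{Information Processing Letters}, 6(1):1--5, 1977.

\bibitem{KN:97} E.~Kushilevitz and N.~Nisan. \textit{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LOTV:19} B.~Liao, N.~Oren, L.~van der Torre, and S.~Villata. Prioritized norms in formal argumentation. \textit{Journal of Logic and Computation}, 29(2), 2019. arXiv:1709.08034.

\bibitem{MP:13} S.~Modgil and H.~Prakken. A general account of argumentation with preferences. \textit{Artificial Intelligence}, 195:361--397, 2013.

\bibitem{PS:22} P.~Pardo and C.~Stra{\ss}er. Modular orders on defaults in formal argumentation. \textit{Journal of Logic and Computation}, published online 2022.

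\bibitem{PYCT:25} P.~Pardo, L.~Yu, C.~Chen, and L.~van der Torre. Weakest link, prioritized default logic and principles in argumentation. \textit{Journal of Logic and Computation}, 35(4), 2025.

\bibitem{Rabinovitch:78} I.~Rabinovitch. An upper bound on the dimension of interval orders. \textit{Journal of Combinatorial Theory, Series A}, 25:68--71, 1978.

\bibitem{SCM:12} S.~Staworko, J.~Chomicki, and J.~Marcinkowski. Prioritized repairing and consistent query answering in relational databases. \textit{Annals of Mathematics and Artificial Intelligence}, 64:209--246, 2012.

\bibitem{AAMAS:16} A.~P. Young, S.~Modgil, and O.~Rodrigues. Prioritised default logic as rational argumentation. In \textit{Proc.\ AAMAS}, 2016.

\bibitem{YMR:16} A.~P. Young, S.~Modgil, and O.~Rodrigues. Prioritised default logic as argumentation with partial order default priorities. arXiv:1609.05224, 2016.

\bibitem{Yuste:26} A.~Yuste-Ginel. Some results about the expressivity of preference-incomplete structured argumentation frameworks. arXiv:2606.23055, 2026.

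\end{thebibliography}

\end{document}
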